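\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.5in]{geometry}
\newcommand{\C}{\mathcal{C}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Bad}{\mathrm{Bad}}
\begin{document}
\title{PAC Learning Under Unrestricted Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We study covariate shift with no bound on the weight ratio. Examples from an unknown source distribution arrive mixed with arbitrary other points, all labeled by one concept. The learner may abstain, and it pays for every mistake and for every abstention on a source example. Goel, Hanneke, Moran and Shetty asked whether every PAC learnable class can be learned in this setting. We settle the question. If the shift is fixed in advance, the answer is yes: for VC dimension $d$, the optimal loss over $T$ rounds is $\Theta(\sqrt{dT})$, and it is attained with two empirical risk minimizations per round. If the shift can react to past examples, the answer is no: there is a class of VC dimension at most $2$ on which every learner loses at least $T/2-1$, essentially as much as a fair coin. For halfspaces and their Boolean combinations, loss $\widetilde O(\sqrt T)$ is possible even then. We also show that a learner with a clean training sample can make only $O(d)$ mistakes in total on an arbitrary infinite test sequence, while abstaining on an $\epsilon$ fraction of the source.
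\end{abstract}

\section{Introduction}

\subsection{Problem Setting}
A deployed classifier seldom sees only the population it was built for. A diagnostic model at a hospital sees the usual patients, but also transfers, referrals and the victims of an outbreak. Nothing marks which patient belongs to which group. The rule that links symptoms to diagnoses stays the same while the inputs change. This is covariate shift, the basic case of Domain Adaptation (DA).

Pagnoni, Gramatovici and Liu \cite{PGL} asked whether such a shift makes learning harder than it is in the Probably Approximately Correct (PAC) model \cite{Valiant}. They showed that it does not, provided that no event is more than $w$ times as likely under the target distribution as under the source. Their guarantee degrades with $w$, and it says nothing once the target leaves the support of the source. We ask their question without this assumption: \emph{does PAC learnability imply learnability under every covariate shift?}

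We use the model of Goel, Hanneke, Moran and Shetty \cite{GHMS}. Points arrive one at a time, and each label is revealed after the learner responds. Some points are independent draws from a source distribution, and the others are arbitrary. A learner that must always predict cannot even learn thresholds in this setting \cite{Littlestone}, so the learner may abstain. Its loss counts all of its mistakes, together with its abstentions on source points.

Our results for VC dimension $d$ and $T$ rounds are as follows. A shift is \emph{oblivious} if it is fixed in advance and \emph{adaptive} if it can depend on the past.

\begin{center}
\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l@{\quad}l@{\quad}l}
\hline
Setting & Earlier loss bound & This paper\\
\hline
Unknown source, oblivious & $\widetilde O_d(T^{3/4})$ \cite{YB} & $\Theta(\sqrt{dT})$ (Theorem \ref{thm:obl})\\
Unknown source, adaptive & open for $d\ge2$ & $\ge T/2-1$ (Theorem \ref{thm:imp})\\
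\quad for halfspaces in $\mathbb R^n$ & $\widetilde O_n(T^{3/4})$ \cite{YB} & $\widetilde O(n^{3/2}\sqrt T)$ (Theorem \ref{thm:geo})\\
Known source, adaptive & $O(d^2\log T)$ \cite{GHMS} & $O(d\log(eT/d))$ (Proposition \ref{prop:known})\\
\hline
\end{tabular}
\end{center}

\noindent The first two rows are the main results. PAC learnability survives every oblivious shift, at a cost that we determine up to a constant factor. It does not survive adaptive shift. Our algorithm also strengthens the transfer guarantee of \cite{PGL} when test labels are eventually revealed. The weight ratio then controls only how often the learner abstains, and the total number of mistakes is $O(d)$ for any test sequence (Theorem \ref{thm:train}).

Section 2 sets up the model. Section 3 gives the algorithm and treats oblivious shift, and Section 4 treats adaptive shift. Section 5 states what remains open.

\subsection{Related Work}
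Ben-David et al.\ \cite{BLLP} and Ben-David and Urner \cite{BU} showed that DA without abstention needs strong assumptions. Goldwasser et al.\ \cite{GKKM} allowed the learner to abstain and obtained guarantees for an arbitrary target, given an unlabeled test set in advance. The computational cost of that model is studied in \cite{KK,KPSV,ICF}. In our setting the test points are not available in advance, and the main results do not assume a clean training set.

Goel et al.\ \cite{GHMS} introduced the present model under the name of clean-label adversarial injection. They proved loss $O(d^2\log T)$ when the source is known. For an unknown source they proved $\widetilde O(\sqrt T)$ for VC dimension $1$ and for axis-aligned rectangles, and they asked about general VC classes. Edelman and Goel \cite{EG} proved an $\Omega(\sqrt T)$ lower bound, and an upper bound of $\widetilde O(T^{2/3})$ for halfspaces in the plane. The closest work is that of Yu and Blanchard \cite{YB}. They obtained sublinear loss for all VC classes under oblivious shift, and for structured classes, including halfspaces, under adaptive shift. To our knowledge, both the optimal oblivious rate and the general adaptive case were open.

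Several ingredients of our proofs have earlier sources. Seeking a concept that fits one set of points and disagrees with the labels of another is the idea of the Rejectron algorithm \cite{GKKM}. Our leave-one-out arguments follow Haussler, Littlestone and Warmuth \cite{HLW}. Restarting in epochs from the past data appears in \cite{LM}. Our $\Omega(\sqrt{dT})$ bound combines $d$ copies of a tree construction in the style of \cite{EG}. Handling adaptivity by uniform convergence over the learner's possible rules follows \cite{YB}. Finally, Ramsey's theorem was used to constrain an arbitrary learner by Alon et al.\ \cite{ALMM}. We need a much stronger Ramsey theorem, due to Hubi\v{c}ka and Ne\v{s}et\v{r}il \cite{HN}.

\section{Preliminaries}

\subsection{Definitions}
A concept class $\C$ is a set of functions $c:\X\to\{0,1\}$, which we also view as subsets of $\X$. Apart from running time, $\C$ is PAC learnable exactly when its VC dimension $d$ is finite \cite{BEHW}. We assume $d\ge1$. Let $\Pi(m)$ be the largest number of label patterns that $\C$ induces on $m$ points. Sauer's lemma gives $\Pi(m)\le(m+1)^d$, and $\Pi(m)\le(em/d)^d$ for $m\ge d$.

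\begin{definition}[Weight ratio]
For a source $\D_S$ and a target $\D_T$, the weight ratio $W(\D_S,\D_T)$ is the infimum of $\D_S(A)/\D_T(A)$ over events $A$ with $\D_T(A)>0$.
\end{definition}

\begin{definition}[Learning under unrestricted shift \cite{GHMS}]
An adversary fixes a concept $c\in\C$ and a source distribution $\D_S$. Each round $t=1,\dots,T$ proceeds as follows.
\begin{enumerate}
\item The adversary either declares a \emph{source round}, in which $x_t$ is a fresh draw from $\D_S$, or a \emph{shifted round}, in which it chooses $x_t$.
\item The learner sees $x_t$, but not the type of the round. It outputs $0$, $1$, or $\bot$, which means that it abstains.
\item The learner sees $y_t=c(x_t)$.
\end{enumerate}
A \emph{mistake} is an output equal to $1-y_t$. The \emph{loss} is the number of mistakes in all rounds plus the number of abstentions in source rounds.
\end{definition}

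\subsection{Assumptions}
The learner knows $\C$ and $T$ and may be randomized. It has no information about $\D_S$ unless we say otherwise. There is no limit on the number of shifted rounds. We make the usual measurability assumptions, which hold automatically on countable domains.

\begin{definition}[Oblivious and adaptive shift]
The shift is \emph{oblivious} if the shifted rounds and their points are fixed before round $1$. It is \emph{adaptive} if the adversary's choices in each round may depend on all earlier points and outputs.
\end{definition}

\noindent The adversary may randomize in both cases. Oblivious shift includes independent draws $x_t\sim\D_t$ from arbitrary distributions. Indeed, if $W(\D_t,\D_S)=1/w_t$, then $\D_t$ is a mixture that gives weight $1/w_t$ to $\D_S$, so round $t$ is a source round with probability $1/w_t$. The numbers $w_t$ may be unknown, may vary, and may be infinite.

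\section{Can the weight ratio be dropped?}

We first describe a prediction rule and establish three properties of it. We then apply it with a clean training sample, and afterwards with no training sample.

\subsection{The Flip Rule}

\subsubsection{Description of the Algorithm}
The rule uses two lists of labeled examples, a training list $R$ and a feedback list $Z$, and a parameter $q\in(0,1/2]$.
\begin{enumerate}
\item \emph{Mark} each entry of $R$ independently with probability $q$. We regard the marks as part of $R$.
\item Call $h\in\C$ \emph{admissible} if it is correct on $Z$ and on every unmarked entry of $R$. Its \emph{score} is the number of marked entries that it labels \emph{incorrectly}. Let $\Phi(R,Z)$ be the largest score of an admissible concept. Call the admissible concepts with this score the \emph{leaders}.
\item On a point $x$, output the common value of the leaders if they all agree. Otherwise abstain.
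\end{enumerate}
The true concept $c$ is admissible, so $\Phi(R,Z)\ge0$. Define
$$\Bad(R,Z)=\{x: h(x)\ne c(x)\text{ for some leader }h\}.$$
The rule outputs the correct label at every point outside this set.

The leaders have used all the freedom of the class on errors at marked points, so they are unlikely to have room for another error at a similar point. Each time they do all err, the class loses some of that freedom. The next lemma makes this precise. We write $Z+x$ for $Z$ with $(x,c(x))$ appended.

\subsubsection{Correctness of the Algorithm}
Put $\kappa(m,q)=\log_{1/q}\Pi(m)+2$.

\begin{lemma}\label{lem:flip}
The flip rule has the following properties.
\begin{enumerate}
\item[(a)] $\Phi(R,Z+x)\le\Phi(R,Z)$ for every $x$. If the rule makes a mistake at $x$, then $\Phi(R,Z+x)\le\Phi(R,Z)-1$.
\item[(b)] If $R$ has at most $m$ entries, then $\E\,\Phi(R,\emptyset)\le\kappa(m,q)$, where the expectation is over the marks.
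\item[(c)] Suppose that $R$ has at most $m-1$ entries, and that $n$ fixed positions of $R$ hold i.i.d.\ draws from a distribution $\D$, independent of the other entries and of $Z$. Suppose also that the marks are independent of all the points. Then
$$\E\,\D(\Bad(R,Z))\le\frac{\kappa(m,q)}{q(n+1)}.$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Appending to $Z$ can only remove admissible concepts, and it changes no score. If the rule makes a mistake at $x$, then every leader is wrong at $x$ and is removed. Scores are integers, so the maximum falls by at least $1$.

(b) A label pattern that is wrong on $j$ entries of $R$ is admissible only if all $j$ are marked, which has probability $q^j$. A union bound gives $P(\Phi(R,\emptyset)\ge k)\le\Pi(m)q^k$. We sum these probabilities over $k\ge1$. The terms with $k\le\log_{1/q}\Pi(m)$ contribute at most $1$ each. The others contribute at most $1/(1-q)\le2$ in total.

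(c) Condition on $Z$ and on the points outside the $n$ given positions. Draw $x\sim\D$, and let $R'$ be $R$ with $(x,c(x))$ appended and marked with probability $q$. Call an entry of $R'$ \emph{critical} if it is marked and deleting it lowers $\Phi(R',Z)$.

Deleting a marked entry does not change which concepts are admissible. Hence any one leader for $(R',Z)$ is wrong on every critical entry, and there are at most $\Phi(R',Z)$ critical entries. By (a) and (b), their expected number is at most $\kappa(m,q)$. The $n+1$ entries drawn from $\D$, with their marks, are exchangeable. So the last entry is critical with probability at most $\kappa(m,q)/(n+1)$.

On the other hand, the last entry is critical exactly when it is marked and some leader for $(R,Z)$ is wrong at $x$. This event has probability $q\,\E\,\D(\Bad(R,Z))$.\qed
\end{proof}

A polynomially small marking rate removes the logarithm from $\kappa$. If $m\ge16d$ and $q=(d/m)^{1/4}$, then $q\le1/2$, and Sauer's lemma gives
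\begin{equation}\label{eq:8d}
\kappa(m,q)\le4d\Big(1+\frac1{\ln(m/d)}\Big)+2\le8d.
\end{equation}

\subsubsection{Algorithm Complexity}
One prediction takes two calls to an empirical risk minimizer for $\C$. For each $y\in\{0,1\}$, form a data set with one copy of every marked entry, with its label flipped, and $|R|+1$ copies of $(x,y)$, of every unmarked entry, and of every entry of $Z$. If some admissible concept has $h(x)=y$, the minimizer returns one of highest score. The rule outputs the label with the higher score, counting an infeasible label as $-\infty$, and abstains on a tie.

\subsection{Domain Adaptation with a Training Sample}

\begin{theorem}\label{thm:train}
Let $0<\epsilon\le1$ and $N=\lceil16d/\epsilon^{4/3}\rceil$. There is a learner that takes $N$ labeled examples from $\D_S$ and has the following guarantees on every infinite test sequence chosen independently of these examples and of its coins.
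\begin{enumerate}
\item Its expected total number of mistakes is at most $8d$.
\item For every $t$, the set $A_t$ on which it would abstain in round $t$ satisfies $\E\,\D_S(A_t)\le\epsilon$. In particular, $\E\,\D_T(A_t)\le w\epsilon$ for every target with $W(\D_S,\D_T)\ge1/w$.
\end{enumerate}
If the learner may draw a new training sample in each round, the same guarantees hold for adaptively chosen test sequences.
\end{theorem}

\begin{proof}
Let $R$ be the training sample, $m=N+1$ and $q=(d/m)^{1/4}$. Mark $R$ once. In round $t$ apply the flip rule with the list $Z_t$ of all earlier test examples.

By Lemma \ref{lem:flip}(a), the number of mistakes is at most $\Phi(R,\emptyset)$. Its expectation is at most $8d$ by part (b) and \eqref{eq:8d}. Since $A_t\subseteq\Bad(R,Z_t)$, part (c) gives
$$\E\,\D_S(A_t)\le\frac{8d}{qm}=8(d/m)^{3/4}\le\epsilon.$$

For an adaptive sequence, draw and mark a new $R$ after $x_t$ is chosen. Part (c) applies conditionally on the past. Put $\Psi(Z)=\E_R\,\Phi(R,Z)$. By part (a), the conditional probability of a mistake in round $t$ is at most $\Psi(Z_t)-\Psi(Z_{t+1})$. These differences sum to at most $\Psi(\emptyset)\le8d$.\qed
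\end{proof}

In the setting of \cite{GHMS}, the learner knows $\D_S$ but has no labels for it. A related potential function improves their bound by a factor of $d$.

\begin{proposition}\label{prop:known}
For $T\ge d$, a learner that knows $\D_S$ can achieve expected loss at most $2d\log_2(eT/d)+4d$ under every adaptive shift.
\end{proposition}
\begin{proof}
This is proved in Appendix 1.\qed
\end{proof}

\subsection{Domain Adaptation with an Unknown Source}
Lemma \ref{lem:flip}(c) allows the training list to contain arbitrary points, and the rule does not need to know which entries came from the source. We can therefore train on the stream itself.

\begin{theorem}\label{thm:obl}
For every class of VC dimension $d$ and every $T$, there is a learner with expected loss at most $17\sqrt{dT}$ under every oblivious shift. It makes two empirical risk minimizations per round.

Conversely, for all $T\ge d$ there is a class of VC dimension at most $d$ on which every learner has expected loss at least $\sqrt{dT}/24$ under some oblivious shift.
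\end{theorem}

\begin{proof}
The lower bound is proved in Appendix 2. For the upper bound we may assume $T\ge16d$, since otherwise $T\le4\sqrt{dT}$. We also condition on the adversary's randomness.

Put $q=(d/T)^{1/4}$ and $B=\lceil\sqrt{dT}\rceil$. Divide the rounds into consecutive blocks of length $B$, the last possibly shorter. At the start of each block, let $R$ be the list of all earlier examples and mark it afresh. Within the block, apply the flip rule with $Z$ equal to the earlier examples of that block.

In the first block $R$ is empty, so $\Phi=0$ and there are no mistakes. There are at most $T/B$ further blocks. Each has at most $8d$ expected mistakes, by Lemma \ref{lem:flip}(a), (b) and \eqref{eq:8d} with $m=T$. The expected number of mistakes is thus at most $8\sqrt{dT}$.

Now consider the $i$-th source round, where $i>2B$. Its training list contains at least $i-B$ source points. Because the shift is oblivious, they are independent of the other entries of $R$, of $Z$, and of the current point. By Lemma \ref{lem:flip}(c), the learner abstains with probability at most $8d/(q(i-B))$. The expected number of abstentions in source rounds is therefore at most
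$$2B+\frac{8d}{q}\ln\frac TB.$$
Here $2B\le3\sqrt{dT}$. Also $\ln(T/B)\le2\ln(1/q)\le2/(eq)$, so the second term is at most $16d/(eq^2)\le6\sqrt{dT}$. The three bounds add up to $17\sqrt{dT}$.\qed
\end{proof}

\section{Adaptive Covariate Shift}
The last proof used obliviousness to keep the source points exchangeable. We now show that no learner can do without some such assumption. We then show that geometric structure in the class is enough to replace it.

\subsection{A PAC Learnable Class That Cannot Be Learned}

\begin{theorem}\label{thm:imp}
There is a class $\C$ of finite subsets of a countable domain, with VC dimension at most $2$, such that for every $T$ and every learner, some adaptive shift forces expected loss at least $T/2-1$.
\end{theorem}

\noindent Guessing every label with a fair coin has expected loss $T/2$, so the bound is tight up to the additive $1$. In the proof, the concept and the source are fixed before the first round, and the adversary never looks at the learner's outputs.

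Source points will have label $0$ and shifted points label $1$. The domain will carry binary operations that link the shifted points together, and these links keep the VC dimension small. Each shifted point is chosen to be linked to all later points but to none of the earlier source points. This choice is where adaptivity is used. It ensures that, on arrival, a shifted point relates to the past in exactly the same way as a fresh source point. A Ramsey theorem then stops the learner from using anything other than these relations.

Fix finitely many symbols for binary operations. A \emph{structure} is a finite set with one binary operation for each symbol. A \emph{substructure} is a subset closed under the operations. An \emph{ordered structure} also has a linear order, which need not be compatible with the operations. Isomorphisms of ordered structures preserve the operations and the order. We use the following case of the Ramsey theorem for finite models.

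\begin{lemma}[Hubi\v{c}ka and Ne\v{s}et\v{r}il \cite{HN}]\label{lem:ramsey}
For all ordered structures $\mathbf A,\mathbf B$ and every integer $k\ge1$, there is an ordered structure $\mathbf X$ with the following property. For every $k$-coloring of the substructures of $\mathbf X$ isomorphic to $\mathbf A$, there is a substructure isomorphic to $\mathbf B$ within which all substructures isomorphic to $\mathbf A$ have the same color.
\end{lemma}

\subsubsection{Description of the Class}
Fix $T$, and let $\Sigma$ be a set of $T^3$ \emph{letters}. A \emph{word} is a string over $\Sigma\cup\{*\}$ that has length at most $T$ and ends in $*$. Let $V$ be the set of words. Two words are \emph{comparable} if one is a prefix of the other. We say that $u\in\Sigma\cup V$ \emph{follows} a word $v$ in either of two cases: $u$ is a word that has $v$ as a proper prefix, or $u$ is a letter that does not occur in $v$.

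Define a structure $\mathbf M$ on $\Sigma\cup V$, with operations $F_i$ for $1\le i\le T$ and $G_z$ for $z\in V$.
\begin{itemize}
\item If $v$ is a word, $u$ follows $v$, and $v$ has $*$ in position $i$, then $F_i(v,u)$ is the prefix of $v$ of length $i$.
\item If $v$ and $u$ are incomparable words, then $G_z(v,u)=z$.
\item In every other case, the operation returns its first argument.
\end{itemize}

For each linear order on $\Sigma\cup V$, take one copy of $\mathbf M$ with that order. Let $\mathbf M^*$ be the disjoint union of these copies, which we call its \emph{components}. Order the components one after another, and let each operation return its first argument on pairs from different components.

Put $k=(2T+1)^{T!\,2^T}$. There is an ordered structure $\mathbf X_T$ with the following property.
\begin{quote}
(H) For every $k$-coloring of the substructures of $\mathbf X_T$, there is a copy of $\mathbf M^*$ within which isomorphic ordered substructures have the same color.
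\end{quote}
To obtain it, list the isomorphism types $\mathbf A_1,\dots,\mathbf A_s$ of nonempty substructures of $\mathbf M^*$. Put $\mathbf B_0=\mathbf M^*$, let $\mathbf B_j$ be given by Lemma \ref{lem:ramsey} for $\mathbf A_j$, $\mathbf B_{j-1}$ and $k$, and put $\mathbf X_T=\mathbf B_s$. Given a coloring, pass successively to copies of $\mathbf B_{s-1},\dots,\mathbf B_0$, making one type monochromatic at each step.

Let $\C_T$ consist of the sets $e(V)$, where $e:\mathbf M\to\mathbf X_T$ is injective and preserves the operations. Our domain is the disjoint union of the sets $\mathbf X_T$, and our class is $\C=\bigcup_T\C_T$.

\begin{lemma}\label{lem:vc}
The class $\C$ has VC dimension at most $2$.
\end{lemma}
\begin{proof}
The set $V$ is closed under the operations of $\mathbf M$. Hence every concept of $\C_T$ is closed under the operations of $\mathbf X_T$.

Among any three distinct words, one is the value of an operation at the other two. If two of them, $v$ and $u$, are incomparable, then the third word $z$ equals $G_z(v,u)$. Otherwise we can name them so that $z$ is a prefix of $v$ and $v$ is a prefix of $u$, and then $z=F_{|z|}(v,u)$.

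A shattered triple would lie in some concept $e(V)\in\C_T$. One of its points is then the value of an operation of $\mathbf X_T$ at the other two. Every concept that contains those two points belongs to $\C_T$, and so it also contains the third. Thus the triple is not shattered.\qed
\end{proof}

\subsubsection{Description of the Shift}
We first define the stream inside $\mathbf M$, with concept $V$ and source uniform on $\Sigma$. The adversary keeps a string $\sigma$, initially empty. In round $t$ it tosses a fair coin $y_t$.
\begin{itemize}
\item If $y_t=0$, it declares a source round and appends the drawn letter $x_t$ to $\sigma$.
\item If $y_t=1$, it appends $*$ to $\sigma$ and presents the word $x_t=\sigma$.
\end{itemize}
In both cases the label of $x_t$ is $y_t$.

\begin{lemma}\label{lem:type}
Suppose that no letter is drawn twice. Then $x_1,\dots,x_t$ are distinct and form a substructure of $\mathbf M$. Its operation tables, written in terms of the indices $1,\dots,t$, depend only on $y_1,\dots,y_{t-1}$.
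\end{lemma}
\begin{proof}
The words in the stream have different lengths, so all the points are distinct. These words are pairwise comparable, so each $G_z$ returns its first argument.

If $y_a=1$, then $x_a$ is the string $\sigma$ after round $a$. It contains all earlier letters and no later ones, and it is a prefix of all later words. So $x_b$ follows $x_a$ exactly when $b>a$. Therefore
$$F_i(x_a,x_b)=\begin{cases}x_i&\text{if } i\le a<b\text{ and }y_i=y_a=1,\\ x_a&\text{otherwise.}\end{cases}$$
For $a,b\le t$, this formula does not involve $y_t$.\qed
\end{proof}

\subsubsection{Bounding the Loss}
We now prove Theorem \ref{thm:imp}. Fix a learner. Let $p(x_1,\dots,x_t;y_1,\dots,y_{t-1})$ be the probability, over its coins, that it outputs $0$ in round $t$ when given these points and labels. Put $p=0$ on inputs where the learner is undefined. Let $\bar p$ be $p$ rounded down to a multiple of $1/(2T)$.

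Color each substructure of $\mathbf X_T$ that has $t\le T$ elements by a table. The table has one entry for each permutation $\pi$ of $\{1,\dots,t\}$ and each $y\in\{0,1\}^{t-1}$. That entry is the value of $\bar p$ when the elements of ranks $\pi(1),\dots,\pi(t)$ are presented in turn, with labels $y$. For each $t$ there are at most $k$ tables, which we identify with distinct colors. Color the larger substructures arbitrarily, and take the copy of $\mathbf M^*$ provided by (H).

The adversary chooses a uniformly random component of this copy and runs the stream above inside it. The concept is the component's copy of $V$, which belongs to $\C_T$. The source is uniform on its copy of $\Sigma$. Choosing the component amounts to giving $\mathbf M$ a uniformly random linear order, independent of the coins and letters.

Some letter repeats with probability at most $\binom T2/T^3\le1/(2T)$. The loss is at most $T$. So we may analyze the stream in which letters are drawn without replacement, at a cost of at most $1/2$ in expected loss.

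Let $\pi_t$ be the permutation that gives the relative order of $x_1,\dots,x_t$. By Lemma \ref{lem:type}, $\pi_t$ and $y_1,\dots,y_{t-1}$ determine the ordered substructure on these points up to isomorphism. By (H) they determine its table. They also specify which entry of the table applies in round $t$. Hence the rounded probability $\bar p_t$ in round $t$ is a function of $(\pi_t,y_1,\dots,y_{t-1})$.

Given all the coins and letters, the points are distinct and the order is uniformly random, so $\pi_t$ is uniform. It follows that $\bar p_t$ is independent of $y_t$.

If $y_t=1$, the output $0$ is a mistake. If $y_t=0$, the round is a source round, and any output other than $0$ costs $1$. The expected loss in round $t$ is therefore at least
$$\E\big[y_t\bar p_t+(1-y_t)(1-\bar p_t)\big]-\frac1{2T}=\frac12-\frac1{2T}.$$
Summing over $t$, and subtracting $1/2$ for repeated letters, gives $T/2-1$. This is an average over the components, so some fixed component achieves it. Together with Lemma \ref{lem:vc}, this proves Theorem \ref{thm:imp}.\qed

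\medskip
\noindent Classes of VC dimension $1$ have sublinear loss under adaptive shift \cite{GHMS}, so dimension $2$ is the smallest possible.

\subsection{Geometric Classes}
In the class just constructed, one point can single out an arbitrarily long list of past examples. Points in a Euclidean space of fixed dimension cannot do this.

\begin{definition}[Geometric class]
A class is \emph{$r$-geometric} if there are a map $\varphi:\X\to\mathbb R^r$ and a family $\mathcal G$ of functions $\{-,0,+\}^s\to\{0,1\}$ such that the class consists of all functions
$$x\mapsto g\big(\mathrm{sgn}\langle u_1,\varphi(x)\rangle,\dots,\mathrm{sgn}\langle u_s,\varphi(x)\rangle\big),\qquad g\in\mathcal G,\quad u_1,\dots,u_s\in\mathbb R^r.$$
\end{definition}

\noindent Halfspaces in $\mathbb R^n$, intersections of $s$ halfspaces, and fully connected layered threshold networks are $(n+1)$-geometric. Polynomial threshold functions are geometric as well.

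\begin{theorem}\label{thm:geo}
For every $r$-geometric class of VC dimension $d$ and every $T\ge2$, there is a learner with expected loss $O(r\sqrt{dT}\log^3T)$ under every adaptive shift.
\end{theorem}

\subsubsection{Description of the Algorithm}
We may assume $T\ge dr^2$, since otherwise the bound exceeds $T$. Put
$$q=\tfrac12,\quad B=\lceil\sqrt{dT}\rceil,\quad N=\lceil\sqrt{dT}/r\rceil,\quad K=\lceil16\ln T\rceil,\quad\kappa=\lceil\kappa(N+1,q)\rceil.$$
Then $\kappa=O(d\log T)$. Divide the rounds into blocks of length $B$, and abstain throughout the first. In each later block proceed as follows.
\begin{enumerate}
\item Let $\mu$ be the empirical distribution of the labeled examples from earlier blocks. Start with $Z$ empty.
\item After seeing $x_t$, draw $K$ independent training lists, each with $N$ independent entries from $\mu$, and mark them. Apply the flip rule to each list, with feedback $Z$. Output a label if more than $K/2$ of the rules output it. Otherwise abstain.
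\item After a mistake, append $(x_t,y_t)$ to $Z$, unless $Z$ already has $4\kappa$ entries.
\end{enumerate}

\subsubsection{Correctness of the Algorithm}
We first bound the mistakes. Within a block, put $\Psi(Z)=\E_R\,\Phi(R,Z)$ for a fresh marked list $R$ drawn from $\mu$. Then $0\le\Psi(Z)\le\kappa$. Let $p_t$ be the probability that one such list gives the wrong label at $x_t$. By Lemma \ref{lem:flip}(a), appending $x_t$ to $Z$ lowers $\Psi$ by at least $p_t$.

If $p_t<1/4$, Hoeffding's inequality bounds the probability of a mistake by $e^{-K/8}\le T^{-2}$. So, with probability at least $1-1/T$, every mistake occurs in a round with $p_t\ge1/4$. On this event each block has at most $4\kappa$ mistakes: after that many, $\Psi(Z)=0$, which forces $p_t=0$. The expected number of mistakes is at most $4\kappa T/B+1=O(\sqrt{dT}\log T)$.

For the abstentions, fix $c$. Let $\mathcal A$ be the family of all sets $\Bad(R,Z)$ in which $R$ and $Z$ have at most $k=N+4\kappa$ entries in total. Let $\Gamma$ be the largest number of subsets that $\mathcal A$ induces on $2T$ points.

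\begin{lemma}\label{lem:count}
$\ln\Gamma=O(kr^2\log T)$.
\end{lemma}

\noindent The proof is in Appendix 3. We combine it with the relative deviation inequality of Vapnik and Chervonenkis (see \cite{AST}). For $n\le T$ independent draws from $\D_S$ with empirical distribution $\widehat\D_n$, it states that
$$P\Big(\exists A\in\mathcal A:\ \D_S(A)-\widehat\D_n(A)>\eta\sqrt{\D_S(A)}\Big)\le4\Gamma e^{-n\eta^2/4}.$$
Generate the source points in advance as $a_1,\dots,a_T$, and reveal $a_i$ in the $i$-th source round. Put $\Lambda=4\ln(4T^2\Gamma)$. Apply the inequality with $\eta^2=\Lambda/n$, and use $\eta\sqrt{\D_S(A)}\le(\D_S(A)+\eta^2)/2$. With probability at least $1-1/T$, for all $n\le T$ and all $A\in\mathcal A$,
\begin{equation}\label{eq:rel}
n\,\D_S(A)\le2\,|\{j\le n:a_j\in A\}|+\Lambda.
\end{equation}

Consider the $i$-th source round, if it occurs, with $i>2B$. Condition on everything before $a_i$ is revealed. This fixes $\mu$, $Z$, and the number $n\ge i-B$ of source rounds in earlier blocks. It also determines whether \eqref{eq:rel} holds for this $n$. Suppose that it does.

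The count in \eqref{eq:rel} is at most $T\mu(A)$. Lemma \ref{lem:flip}(c), applied to $\mu$, gives $\E_R\,\mu(\Bad(R,Z))\le2\kappa/N$. The learner abstains only if $a_i$ lies in $\Bad(R,Z)$ for at least half of the $K$ lists. By Markov's inequality, it abstains with probability at most
$$2\,\E_R\,\D_S(\Bad(R,Z))\le\frac{8\kappa T/N+2\Lambda}{i-B}.$$
A failure of \eqref{eq:rel} adds at most $1$ to the expected loss. Summing over $i$, the expected number of abstentions in source rounds is at most
$$2B+1+(8\kappa T/N+2\Lambda)\ln T=O\big(r\sqrt{dT}\log^2T+dr^2\log^3T\big).$$
Since $dr^2\le r\sqrt{dT}$, this proves Theorem \ref{thm:geo}.\qed

\section{Conclusion}
A learner that can abstain and that receives feedback does not need a bounded weight ratio. Under any shift fixed in advance, finite VC dimension is sufficient, and not knowing the source raises the loss from $O(d\log(eT/d))$ to $\Theta(\sqrt{dT})$. Under a shift that reacts to the data, finite VC dimension is no longer sufficient. The usual geometric classes nevertheless keep a rate of $\widetilde O(\sqrt T)$.

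Two questions remain. First, our algorithms for an unknown source are efficient only relative to an empirical risk minimizer. We have not shown that a polynomial-time PAC learner suffices, as it does for a bounded weight ratio \cite{PGL}. Second, the class in Theorem \ref{thm:imp} comes from a Ramsey theorem and its finite pieces are very large. It would be valuable to find an explicit example, and a combinatorial parameter that characterizes learnability under adaptive shift.

\section*{Appendix 1:}
\begin{proof}[Proposition \ref{prop:known}]
For $H\subseteq\C$ and a list $S$ of points, let $H_S$ be the set of label patterns of $H$ on $S$. Put $\Psi(H)=\E\log_2|H_S|$, where $S$ consists of $T$ independent draws from $\D_S$, and put $\Psi(\emptyset)=-\infty$.

Let $H$ be the set of concepts consistent with all examples so far. On a point $x$, let $H^y=\{h\in H:h(x)=y\}$. The learner outputs a label $y$ with $\Psi(H^{1-y})\le\Psi(H)-1/2$ if there is one, and abstains otherwise.

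The value $\Psi(H)$ starts at most $d\log_2(eT/d)$ and never increases. It stays nonnegative because $c\in H$. Each mistake lowers it by at least $1/2$. So there are at most $2d\log_2(eT/d)$ mistakes.

For the abstentions, fix $H$ and define $\gamma(x)=\E_S\log_2|H_{S+x}|-\Psi(H)\ge0$. We have
$$|H_{S+x}|=|H^0_S|+|H^1_S|\ge2\sqrt{|H^0_S|\,|H^1_S|}.$$
If the learner abstains at $x$, it follows that
$$\gamma(x)\ge1+\tfrac12\big(\Psi(H^0)+\Psi(H^1)\big)-\Psi(H)>\tfrac12.$$

Now let $S'$ be a list of $T+1$ points, and let $e_i$ be the number of pairs of patterns in $H_{S'}$ that differ only in position $i$. Deleting that position leaves $|H_{S'}|-e_i$ patterns, and $e_i\le|H_{S'}|/2$. The edge bound for one-inclusion graphs \cite{HLW} states that $\sum_ie_i\le d\,|H_{S'}|$. Since $-\log_2(1-u)\le2u$ on $[0,1/2]$,
$$\sum_{i=1}^{T+1}\log_2\frac{|H_{S'}|}{|H_{S'}|-e_i}\le2d.$$
Take $S'$ to be i.i.d.\ from $\D_S$. By symmetry, $\E_{x\sim\D_S}\gamma(x)\le2d/(T+1)$. By Markov's inequality, the learner abstains in a source round with probability at most $4d/(T+1)$, whatever the past. The expected number of such abstentions is at most $4d$.\qed
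\end{proof}

\section*{Appendix 2:}
\begin{proof}[Lower bound in Theorem \ref{thm:obl}]
Let $b=\lfloor\sqrt{T/d}\rfloor\ge1$. Take $d$ disjoint complete trees of depth $b$ in which each internal node has $6b$ children. The domain is the set of non-root nodes. A concept consists of the non-root nodes on one root-to-leaf path in each tree.

No two nodes of one tree are shattered. Either no concept contains both, or one is an ancestor of the other and belongs to every concept that contains the other. Hence the VC dimension is at most $d$.

Choose the concept uniformly at random. The stream has $b$ phases of $db$ rounds each. In phase $\ell$, the \emph{candidates} are the $6bd$ children of the $d$ path nodes at depth $\ell-1$, and the points are independent uniform candidates. One phase $L$, chosen uniformly and independently, consists of source rounds, and $\D_S$ is uniform on its candidates. The points of the other phases are drawn in advance and presented in shifted rounds. Any rounds after the first $db^2$ are shifted and arbitrary. This shift is oblivious, and the labeled stream is independent of $L$.

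Arrange each set of siblings in a cycle. Call round $t$ \emph{open} if none of the following has appeared earlier in its phase: $x_t$, the next sibling of $x_t$, and the positive candidate in the tree of $x_t$. Given the concept and $x_t$, each of these has appeared with probability at most $db/(6bd)=1/6$. So each of the first $db^2$ rounds is open with probability at least $1/2$.

What the learner has seen determines whether the round is open. Given this view in an open round, the positive candidate of that tree is uniform over its candidates that did not appear earlier. There are between $2$ and $6b$ of them, and $x_t$ is one. Thus $y_t=1$ with conditional probability between $1/(6b)$ and $1/2$, and either prediction has expected cost at least $1/(6b)$. Abstaining has expected cost $1/b$, because $L$ is independent of the view.

The expected loss is therefore at least
$$db^2\cdot\frac12\cdot\frac1{6b}=\frac{db}{12}\ge\frac{\sqrt{dT}}{24}.$$
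Some fixed choice of the concept, of $L$ and of the shifted points achieves this average.\qed
\end{proof}

\section*{Appendix 3:}
\begin{proof}[Lemma \ref{lem:count}]
Fix points $x_1,\dots,x_{2T}$. Describe a pair $(R,Z)$ by $k$ points $z_1,\dots,z_k$, each with a label and one of three roles: marked, required to be correct, or unused. There are $6^k$ choices of labels and roles.

Given this choice and the fixed concept $c$, the set of $i$ with $x_i\in\Bad(R,Z)$ is determined by the label patterns of $\C$ on $x_1,\dots,x_{2T},z_1,\dots,z_k$. Let $Q$ be the $r\times(2T+k)$ matrix whose columns are the images of these points under $\varphi$. Since $\C$ is $r$-geometric, its patterns are determined by the set of sign vectors of the row space of $Q$.

That set is in turn determined by the signs of the square minors of $Q$. Indeed, these signs identify the rank and a set of rows that forms a basis of the row space. The signs of the maximal minors in those rows determine the sign vectors, by the equivalence of chirotopes and covectors for oriented matroids \cite{OM}.

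There are at most $s'=2^r(2T+k+1)^r$ square minors. Each is a polynomial of degree at most $r$ in the $kr$ coordinates of $\varphi(z_1),\dots,\varphi(z_k)$. Warren's theorem, in the form that allows zero signs \cite{Warren,PR}, says that $s'$ real polynomials of degree at most $r$ in $v$ variables take at most $(Crs')^v$ sign patterns, for an absolute constant $C$. Hence
$$\ln\Gamma\le k\ln6+kr\ln(Crs')=O\big(kr^2\log(T+k)\big).$$
Since $d\le T$, we have $k=O(T\log T)$, and the lemma follows.\qed
\end{proof}

\end{document}
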